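# Minimax Entropy Estimation for Undersampled Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that count coincidences, such as NSB and the Pitman–Yor mixture (PYM), are applied to samples polynomially smaller than the effective alphabet size $k$. In the worst case, however, order $k/\log k$ samples are needed. We determine when polynomial savings are possible without a parametric model.

We allow arbitrary lower bounds on the Rényi entropies of orders $2,3,\dots$, together with a finite alphabet or a power-law tail. For each such class, and each sample size $N$ at which coincidences can be expected, we find the minimax error up to constant factors and an additive $O(\log N/\sqrt N)$. The error is governed by a clipped partial sum of Carleman's series from the moment problem, and one estimator attains it for all classes at once.

A dichotomy follows. If the series diverges, every fixed accuracy is reached with $k^{1-\eta}$ samples for some $\eta>0$. If it converges, small errors require order $k/\log k$ samples. For distributions whose head and tail are bounded like those of a Pitman–Yor draw with discount $d$, the best error from $k^{1-\eta}$ samples has order $\eta^{1-d}$. We also find the limit of PYM for $k^{2/3}\ll N\ll k$. It depends only on the Rényi entropies of orders two and three, and it does not attain this rate.

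**Keywords:** entropy, minimax estimation, undersampled regime, Rényi entropy, Pitman–Yor process, Carleman's condition

## 1. Introduction

Experimenters in neuroscience, ecology and linguistics often need the entropy of a distribution whose symbols they have mostly not seen (Strong et al., 1998; Chao and Shen, 2003). The literature gives them two very different answers about how much data this takes.

The first answer comes from counting coincidences. Symbols begin to repeat long before the distribution is well sampled, and the repeats carry information about entropy (Ma, 1981). The Bayesian estimators of Nemenman, Shafee and Bialek (2002) and of Archer, Park and Pillow (2014) use this information, and are applied throughout the range $e^{H/2}<N<e^H$. The second answer comes from minimax theory. On $k$ symbols, no estimator is uniformly accurate with $o(k/\log k)$ samples (Valiant and Valiant, 2011).

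The first answer relies on a prior with one or two parameters, and the second allows every distribution. A practitioner usually stands between them. She may believe that no small set of symbols dominates, and that the tail decays roughly like a power law, without believing that the data came from a Pitman–Yor process. We ask how much such beliefs are worth.

Our starting point is the size-biased probability $\tilde\pi$, which Archer et al. use to compute moments of the entropy. The entropy is the mean of $-\log\tilde\pi$, and coincidences reveal the integer moments of $\tilde\pi$. Undersampled entropy estimation is therefore a noisy, truncated moment problem. We show that its difficulty is measured, in both directions, by a clipped version of Carleman's series

$$e^{H_2/2}+e^{H_3/2}+e^{H_4/2}+\cdots,$$

where $H_j$ is the Rényi entropy of order $j$. The first term is Ma's sample size. With no constraint on the $H_j$, our formula returns the $k/\log k$ law. To our knowledge, these are the first matching upper and lower rates for nonparametric classes at polynomially sublinear sample sizes.

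Section 2 reviews earlier work. Section 3 defines the classes and their effective sample size, and Section 4 describes the estimator. Section 5 states the main theorems. Section 6 gives examples and a comparison with PYM. All proofs are in the appendices.

## 2. Entropy Estimation

We observe $N$ independent draws from a distribution $\pi=(\pi_i)$ on a countable alphabet, and wish to estimate $H(\pi)=-\sum_i\pi_i\log\pi_i$. Symbol $i$ occurs $n_i$ times, and the multiplicities are $m_j=\#\{i:n_i=j\}$. For a class $\mathcal P$, the minimax error is

$$\mathcal R_N(\mathcal P)=\inf\Big\{\epsilon:\ \text{some estimator has }\sup_{\pi\in\mathcal P}P\big(|\hat H-H(\pi)|>\epsilon\big)\le\tfrac14\Big\}.$$

Estimators may be randomized. We write $\psi$ for the digamma function, and $\asymp$ for equality up to constant factors.

### 2.1 Plugin estimator and minimax theory

On $k$ symbols, the plugin estimator has worst-case bias of order $k/N$ when $N\ge k$ (Paninski, 2003). Valiant and Valiant (2011) showed that order $k/\log k$ samples are necessary and sufficient for fixed accuracy. Wu and Yang (2016) and Jiao et al. (2015) found the minimax rate $k/(N\log N)+\log k/\sqrt N$. Hao and Orlitsky (2019) interpret this as amplifying the sample from $N$ to $N\log N$, a factor that cannot be improved uniformly.

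On infinite alphabets there is no universal rate (Antos and Kontoyiannis, 2001). Rates are known under a bound on a moment of the information (Cohen et al., 2021), and on finite alphabets under a bound on the entropy (Han et al., 2015). These assumptions limit the small probabilities. The polynomial savings below come from limiting the large ones.

### 2.2 Coincidence counting, NSB and PYM

Ma (1981) observed that order $\sqrt k$ samples suffice for a uniform distribution. The NSB estimator extends the idea through a mixture of Dirichlet priors (Nemenman et al., 2002; Nemenman, 2011). PYM is the posterior mean of $H$ under a mixture of Pitman–Yor priors $\mathrm{PY}(d,\alpha)$, which accommodates infinite alphabets and power-law tails (Archer et al., 2014).

The asymptotic theory of Archer et al. fixes $\pi$ and lets $N\to\infty$. They note that this is not the regime for which PYM was designed, and they leave convergence rates open. Hernández, Roman and Nemenman (2022) give analytic approximations to PYM for small samples, which they check numerically.

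### 2.3 Moment methods

Let $\tilde\pi$ equal $\pi_i$ with probability $\pi_i$. Then

$$H=\mathbb E[-\log\tilde\pi],\qquad \mathbb E[\tilde\pi^{\,j}]=\sum_i\pi_i^{j+1}=e^{-jH_{j+1}}.$$

Harris (1959) used moment inequalities to bound functionals of the unseen symbols. Efron and Thisted (1976) and Valiant and Valiant (2011) used linear programs for the same purpose. Życzkowski (2003) proposed extrapolating $H$ from integer Rényi entropies, although finitely many of them do not determine it (see Gates, 2026). Moment matching is the standard route to lower bounds (Raskhodnikova et al., 2009; Wu and Yang, 2016).

Carleman (1926) proved that a measure on $[0,\infty)$ with moments $\mu_j$ is determined by them if $\sum_j\mu_j^{-1/(2j)}=\infty$. Quantitative forms of this theorem belong to the theory of quasianalytic functions and weighted approximation (Bang, 1953; Lubinsky, 2007), and have recently been used in learning theory (Koehler and Wu, 2025).

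Our upper bound uses Bang's argument and a band-limited minorant in the style of Carneiro and Vaaler (2010). Our lower bound uses a periodic form of the classical construction of smooth bump functions (Hörmander, 1983, Section 1.3).

## 3. Head and Tail Classes

Fix $d\in[0,1)$, positive numbers $D_1\ge D_2\ge\cdots$, and $k\ge4\max(1,D_1)$. Let $\mathcal P(k,d,D)$ be the set of distributions satisfying

$$\sum_i\pi_i^{j+1}\le D_j^{-j}\quad(j\ge1),\tag{1}$$

$$\sum_{i:\ \pi_i\le x}\pi_i\le(kx)^{1-d}\quad(x>0).\tag{2}$$

The head condition (1) says that $H_{j+1}\ge\log D_j$. Since Rényi entropies decrease with their order, taking $D$ nonincreasing loses no generality. The tail condition (2) allows $\pi_i\propto i^{-1/d}$. Together they give $\log D_1\le H\le\log k+1/(1-d)$.

Let $\mathcal P^\circ(k,d,D)\subset\mathcal P(k,d,D)$ be the subclass in which (2) is strengthened to $\sum_{\pi_i>0}\pi_i^d\le k^{1-d}$. For $d=0$, this says that there are at most $k$ symbols. We prove upper bounds for $\mathcal P$ and lower bounds for $\mathcal P^\circ$, so the rates apply to both.

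### 3.1 Pitman–Yor draws

Typical draws from a Pitman–Yor prior lie in a class with $k\asymp\alpha$ and $D_j\asymp\alpha/j$.

**Proposition 1.** *Fix $0<d<1$. Let $\mathcal P_\alpha=\mathcal P(k,d,D)$ with $k=2\cdot20^{1/(1-d)}\alpha$ and $D_j=\alpha/(100j)$. For all large $\alpha$, a draw from $\mathrm{PY}(d,\alpha)$ belongs to $\mathcal P_\alpha$ with probability at least $0.98$.*

The class $\mathcal P_\alpha$ keeps the qualitative content of the prior and drops its parametric form. For example, it also contains the uniform distribution on $\lceil\alpha\rceil$ symbols.

### 3.2 Effective sample size

Let $M=\lfloor\log N\rfloor$ and define

$$\hat D_j=\min\Big\{\max\Big(D_j,\frac N{\log N}\Big),\ \frac{N^{1+1/j}}j\Big\},\qquad \mathcal E=\Big(\sum_{j=1}^{M}\sqrt{\hat D_j}\Big)^2.\tag{3}$$

Without the clipping, the sum would be a partial sum of Carleman's series for the moment bounds (1). The upper clip is the point at which $(j+1)$-fold coincidences stop appearing in the sample. The lower clip reflects the fact that symbols with probability above $(\log N)/N$ are well sampled.

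The sequence $\hat D_j$ is nonincreasing, and $\mathcal E\ge\frac14N\log N$ for $N\ge3$.

## 4. The Coincidence-Moment Estimator

The estimator adds a correction for unseen symbols to a classical digamma estimator (Grassberger, 1988).

To make the counts independent, put $\bar N=N/2$, draw $N'\sim\mathrm{Poisson}(\bar N)$, and keep the first $N'$ observations. In the unlikely event that $N'>N$, output $0$. In this section $n_i$ and $m_j$ refer to the Poisson sample, so $n_i$ is Poisson with mean $\lambda_i=\bar N\pi_i$. Let

$$\hat H_0=\frac1{\bar N}\sum_{j\ge1}j\,m_j\big(\log\bar N-\psi(j)\big),\qquad s(\lambda)=\int_0^\infty\frac{e^{-t}}{\lambda+t}\,dt.$$

The measure $\tau=\sum_i\pi_ie^{-\lambda_i}\delta_{\lambda_i}$ describes where the missing mass is expected to lie. It determines the bias of $\hat H_0$, and its moments are proportional to the expected multiplicities:

$$H=\mathbb E\hat H_0+\int s\,d\tau,\qquad \mathbb E\,m_{j+1}=\frac{\bar N}{(j+1)!}\int\lambda^j\,d\tau.\tag{4}$$

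Call a finite measure $\nu$ on $(0,\infty)$ *feasible* if

$$\bigg|\Big(\frac{\bar N}{(j+1)!}\int\lambda^j\,d\nu\Big)^{1/2}-\sqrt{m_{j+1}}\bigg|\le2^{j+2},\qquad j=0,\dots,M.$$

The coincidence-moment estimator is

$$\hat H_{\rm CM}=\hat H_0+\inf_{\nu\ \text{feasible}}\int s\,d\nu,$$

where the infimum is taken to be $0$ if nothing is feasible. This is a linear program over measures with $O(\log N)$ constraints. It does not use $k$, $d$ or $D$.

## 5. Theoretical Properties

From now on, $c$, $C$, $N_0$ and the constants in $\asymp$ depend only on $d$, unless we say otherwise. In particular, they do not depend on the sequence $D$.

We first bound the error of the estimator.

**Theorem 2.** *For $N\ge N_0$ and every $\pi\in\mathcal P(k,d,D)$, with probability at least $3/4$,*

$$|\hat H_{\rm CM}-H(\pi)|\le C\log\Big(1+\Big(\frac k{\mathcal E}\Big)^{1-d}\Big)+\frac{C\log N}{\sqrt N}.$$

The proof studies the transform $\int\cos(\omega\sqrt\lambda)\,d\tau$. The multiplicities estimate its derivatives at $\omega=0$. Each further order of coincidence extends the interval on which the transform is known by about $(\hat D_j/N)^{1/2}$. Knowing it up to frequency $(\mathcal E/N)^{1/2}$ resolves probabilities down to $1/\mathcal E$, and only the entropy below that level is missed.

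No estimator does better, even one that knows the class.

**Theorem 3.** *For $N\ge\max(N_0,\sqrt{D_1})$,*

$$\mathcal R_N\big(\mathcal P^\circ(k,d,D)\big)\ge c\log\Big(1+\Big(\frac k{\mathcal E}\Big)^{1-d}\Big)-\frac{C\log^2N}N.$$

The condition $N\ge\sqrt{D_1}$ excludes only sample sizes at which fewer than one coincidence is expected under every member of the class.

If $D_j\equiv1$, condition (1) is empty and $\mathcal E\asymp N\log N$. For $d=0$ we then recover the known term $k/(N\log N)$. In general the amplification $\mathcal E/N$ can be as large as order $N$.

We next fix the shape of the head and let the scale grow. Take $D_j=k\delta_j$ for a fixed nonincreasing positive sequence with $\delta_1\le1/4$. Every member of the class then has $H=\log k+O(1)$.

**Corollary 4.** *The following hold for both $\mathcal P$ and $\mathcal P^\circ$ once $k$ is large.*

*(a) For fixed $0<\eta<1/2$ and $N=\lceil k^{1-\eta}\rceil$,*

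$$\mathcal R_N\asymp\log\bigg(1+\Big(\sum_{j\le1/\eta}\sqrt{\delta_j}\Big)^{-2(1-d)}\bigg).$$

*(b) If $\sum_j\sqrt{\delta_j}=\infty$, then for every $\epsilon>0$ there is $\eta>0$ such that $k^{1-\eta}$ samples give error at most $\epsilon$.*

*(c) If $\sum_j\sqrt{\delta_j}<\infty$, then for every sufficiently small fixed $\epsilon$, the number of samples needed for error $\epsilon$ has order $k/(\epsilon^{1/(1-d)}\log k)$.*

Polynomial savings at every accuracy are thus available exactly when the moment bounds on $k\tilde\pi$ satisfy Carleman's condition. When they do not, the head condition saves at most a constant factor at small $\epsilon$.

## 6. Examples and Comparison with PYM

The table evaluates Corollary 4 on $k$ symbols ($d=0$), for small fixed $\eta$ and $\epsilon$. For $d>0$, raise the errors to the power $1-d$ and replace $\epsilon$ by $\epsilon^{1/(1-d)}$.

| Moment bounds on $k\tilde\pi$ | $4\delta_j$ | Error at $N=k^{1-\eta}$ | Samples for error $\epsilon$ |
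|---|---|---|---|
| Bounded ($\pi_i\le4/k$) | $1$ | $\eta^2$ | $k^{1-\Theta(\sqrt\epsilon)}$ |
| Gamma type | $1/j$ | $\eta$ | $k^{1-\Theta(\epsilon)}$ |
| Borderline | $1/j^2$ | $\log^{-2}(1/\eta)$ | $k^{1-\exp(-\Theta(1/\sqrt\epsilon))}$ |
| Log-normal type | $e^{-j}$ | $1$ | $\Theta(k/(\epsilon\log k))$ |

The Pitman–Yor class is of gamma type. For it we can give the rate from the first coincidences onward.

**Corollary 5.** *For $0<d<1$, large $\alpha$ and all $N\ge\sqrt\alpha$,*

$$\mathcal R_N(\mathcal P_\alpha)+\frac{\log N}{\sqrt N}\asymp\Big(\frac{\alpha}{\alpha+N}\cdot\frac{\log(e+\alpha/N)}{\log N}\Big)^{1-d}+\frac{\log N}{\sqrt N}.$$

At $N=\alpha^{1-\eta}$ this is $\eta^{1-d}$. It is natural to ask whether PYM achieves it. We take PYM with the mixing prior used in the experiments of Archer et al., namely $q(\gamma)=e^{-10/(1-\gamma)}\mathbf 1_{\{\gamma<1\}}$.

**Theorem 6.** *Consider distributions indexed by $k\to\infty$ such that $k^j\sum_i\pi_i^{j+1}\to s_j\in(0,\infty)$ for $j=1,2,3$. If $k^{2/3}\ll N\ll k$, then*

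$$\hat H_{\rm PYM}=H_2(\pi)+\log a_*-\psi(a_*)+o_P(1),\qquad \frac1{a_*}=\max\Big(1,\ \frac{s_2}{s_1^2}-1\Big).$$

*In particular, if $\pi\sim\mathrm{PY}(d,\alpha)$ with $d$ fixed and $\alpha^{2/3}\ll N\ll\alpha$, then $\hat H_{\rm PYM}-H(\pi)\to0$ in probability.*

Since $s_2/s_1^2=\lim e^{2(H_2-H_3)}$, PYM reads only $H_2$ and $H_3$ in this regime, however many higher coincidences the sample contains. On its own model this is enough. On the uniform distribution $a_*=1$, and PYM overshoots by Euler's constant $0.577\ldots$ at $N=k^{1-\eta}$ for every $0<\eta<1/3$. Its worst-case error over $\mathcal P_\alpha$ therefore does not decrease to zero with $\eta$, while that of $\hat H_{\rm CM}$ does.

## 7. Conclusion

We have found the minimax error of entropy estimation under arbitrary bounds on the integer Rényi entropies. One formula covers the range from the first coincidences to the $k/\log k$ law. The polynomial savings sought by NSB and PYM do not require a parametric model. They require bounds on the large probabilities that satisfy Carleman's condition, and they are obtained by using every order of coincidence in the sample.

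Our bounds leave an additive gap of order $\log N/\sqrt N$. We have not optimized the constants or studied the estimator numerically. It would also be useful to find a prior, necessarily richer than PYM's, whose posterior attains these rates.

## Appendix A. Proof of Theorem 2

In Appendices A to C we write $a=1-d$.

### A.1 Two lemmas

The first lemma is a finite form of Bang's (1953) argument.

**Lemma 7.** *Let $A_0,\dots,A_L$ be positive and log-convex, and put $b_l=A_{l-1}/A_l$. Let $F\in C^L(\mathbb R)$ satisfy $|F^{(l)}|\le A_l$ for $l\le L$, and $|F^{(l)}(0)|\le4^{-L}A_l$ for $l<L$. Then for $0\le r\le L$,*

$$|F(\omega)|\le4^{-r}A_0\qquad\text{whenever}\quad|\omega|\le\tfrac14\sum_{r<l\le L}b_l.$$

*Proof.* Call $\omega$ *$r$-good* if $|F^{(l)}(\omega)|\le4^{l-r}A_l$ for all $l\le r$. The origin is $L$-good.

Suppose $\omega$ is $r$-good with $r\ge1$, and let $|h|\le b_r/4$. Log-convexity gives $A_{l+i}\le A_lb_r^{-i}$ for $l+i\le r$. By Taylor's theorem, with the remainder at the $r$th derivative,

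$$|F^{(l)}(\omega+h)|\le\sum_{i=0}^{r-l}4^{l+i-r}A_{l+i}\frac{|h|^i}{i!}\le e\,4^{l-r}A_l.$$

So $\omega+h$ is $(r-1)$-good. The claim follows by downward induction. ∎

**Lemma 8.** *For each $\Omega>0$ there is a function $\kappa$ on $[0,\Omega]$ with $|\kappa(\omega)|\le\min(2,2/\omega)+C/\Omega$ such that, for all $\lambda>0$,*

$$0\le s(\lambda)-\int_0^\Omega\kappa(\omega)\cos(\omega\sqrt\lambda)\,d\omega\le C\log\big(1+(\Omega^2\lambda)^{-2}\big).$$

*Proof.* Let $Q(u)=\big(\sin(\Omega u/4)/(\Omega u/4)\big)^4$. For $t>0$ we have $Q(i\sqrt t)\ge(1+\Omega^2t/96)^2$. The function

$$g_t(u)=\frac{1-Q(u)/Q(i\sqrt t)}{u^2+t}$$

is even and entire of exponential type at most $\Omega$. On the real line, $0\le g_t\le1/(u^2+t)$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-\Omega,\Omega]$.

The same is then true of $g=\int_0^\infty e^{-t}g_t\,dt\in L^1(\mathbb R)$. Hence, for $u\ne0$,

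$$g(u)=\int_0^\Omega\kappa(\omega)\cos(\omega u)\,d\omega,\qquad\kappa(\omega)=\frac1\pi\int_{\mathbb R}g(u)\cos(\omega u)\,du.$$

The difference $h(u)=s(u^2)-g(u)$ satisfies

$$0\le h(u)=Q(u)\int_0^\infty\frac{e^{-t}\,dt}{Q(i\sqrt t)(u^2+t)}\le Q(u)\log\Big(1+\frac{96}{\Omega^2u^2}\Big).$$

The last step holds because $1/Q(i\sqrt t)$ is at most $1$ and has integral at most $96/\Omega^2$, while $1/(u^2+t)$ decreases in $t$. Since $Q(u)\le\min(1,256(\Omega u)^{-4})$, we obtain the stated error bound, and also $\|h\|_1\le C/\Omega$.

The contribution of $s(u^2)$ to $\kappa(\omega)$ is $\int_0^\infty t^{-1/2}e^{-t-\omega\sqrt t}\,dt\le\min(2,2/\omega)$. The contribution of $h$ is at most $C/\Omega$ in absolute value. ∎

### A.2 Reduction to moments

For $n\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb E[nf(n)]=\lambda\mathbb Ef(n+1)$ and

$$\mathbb E\psi(n+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda t}}t\,dt=\log\lambda+e^{-\lambda}s(\lambda).$$

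These give the first identity in (4). The second is immediate.

The increments of $f(n)=n(\log\bar N-\psi(n))$, with $f(0)=0$, are at most $1+\log\bar N+\log(n+1)$ in absolute value. The Poisson Poincaré inequality, $\operatorname{var}f(n)\le\lambda\mathbb E(f(n+1)-f(n))^2$, therefore gives $\operatorname{var}\hat H_0\le C\log^2N/N$.

Each $m_j$ is a sum of independent indicators, so $\mathbb E(\sqrt{m_j}-\sqrt{\mathbb Em_j})^2\le\operatorname{var}(m_j)/\mathbb Em_j\le1$. Thus $\tau$ is infeasible with probability at most $\sum_{j\ge0}4^{-j-2}=1/12$.

For $N\ge N_0$, with probability at least $3/4$, we have $N'\le N$, the measure $\tau$ is feasible, and $|\hat H_0-\mathbb E\hat H_0|\le C\log N/\sqrt N$. We work on this event. By (4), it remains to bound $\int s\,d(\tau-\nu)$ from above for every feasible $\nu$.

Write $t_j$ and $t_j'$ for the $j$th moments of $\tau$ and $\nu$. Since both measures are feasible, with $\rho=128$,

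$$|t_j'-t_j|\le\rho^{j+1}\Big(\sqrt{j!\,t_j/N}+j!/N\Big),\qquad0\le j\le M.\tag{5}$$

Put

$$\ell_j=\frac N{\hat D_j},\qquad G=\frac{\mathcal E}{\hat D_1}\ge1,\qquad w=\min\big\{1,(k/\hat D_1)^a\big\}+N^{-1/2}.$$

We claim that

$$t_0\le4w,\qquad t_j\le4w(2\ell_j)^j\quad(1\le j\le M),\qquad 1/N\le w\ell_1.\tag{6}$$

*Case 1: $k\ge\hat D_1$.* Here $w\ge1$. By (1) and $\lambda^je^{-\lambda}\le j!$, we have $t_j\le\min\{(N/D_j)^j,(\log N)^j\}\le\ell_j^j$. Also $t_0\le1$ and $\hat D_1\le N^2$.

*Case 2: $k<\hat D_1$.* Since $D_1\le k$, every $\hat D_j$ equals $N/\log N$, and so $\ell_j=\log N$. By (2),

$$t_j\le2^jj!\sum_i\pi_ie^{-N\pi_i/4}\le2^jj!\int_0^\infty e^{-y}(4ky/N)^a\,dy\le4w\,2^jj!.$$

Since $j!\le(\log N)^j$ and $w\ge N^{-1/2}$, this proves (6).

### A.3 Bounding the cosine transform

Let $F(\omega)=\int\cos(\omega\sqrt\lambda)\,d(\tau-\nu)$. We show that, for a small absolute constant $c_0$,

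$$|F(\omega)|\le Cw\,e^{-c\sqrt G}\qquad\text{for }0\le\omega\le\Omega:=c_0\sqrt{\mathcal E/N}.\tag{7}$$

*Step 1: the well-estimated moments carry a fixed share of the sum.* Let $p$ be the first $j\le M$ with $\hat D_j\ge N^{1+1/(2j)}/j$, or $p=M$ if there is none. If there is such a $j$, then

$$\sum_{4p<j\le M}\sqrt{\hat D_j}\le2\sqrt{N\log N}\,N^{1/(8p)}\le4\sqrt{Np}\,N^{1/(4p)}\le4p\sqrt{\hat D_p}.$$

Here we used the upper clip in (3) and $\log N\le4pN^{1/(4p)}$. Since $\hat D_j$ is nonincreasing, in either case $\sqrt{\mathcal E}\le8\sum_{j\le p}\hat D_j^{1/2}$.

Let $J=\lfloor p/12\rfloor$. If $J=0$, then $G\le88^2$, and (7) follows from $|F|\le t_0+t_0'\le Cw$. So assume $J\ge1$. Then

$$\sum_{j\le J}\sqrt{\hat D_j}\ge\frac{\sqrt{\mathcal E}}{192},\qquad4^{2J}\le N^{1/4},\qquad \frac{j!}{\sqrt N}\le w\ell_j^j\quad(1\le j\le J).\tag{8}$$

In Case 1, the last inequality holds because $j<p$ gives $\ell_j^j>j^j/\sqrt N$. In Case 2, it holds because $\ell_j^j\ge j!$ and $w\ge N^{-1/2}$.

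*Step 2: a log-convex majorant.* Put $\mu_j=t_j+j!/\sqrt N+w\ell_1^j$. This is a sum of log-convex sequences, so it is log-convex. By (6) and (8),

$$w\le\mu_0\le6w,\qquad\mu_1\ge w\ell_1,\qquad\mu_j\le w(12\ell_j)^j\quad(1\le j\le J).$$

By (5), $|t_j'-t_j|\le2\rho^{j+1}N^{-1/4}\mu_j$.

Define $A_{2j}=4\rho^{j+1}\mu_j$ and $A_{2j+1}=(A_{2j}A_{2j+2})^{1/2}$. The sequence $A_0,\dots,A_{2J}$ is log-convex. Moreover,

$$|F^{(l)}|\le\int\lambda^{l/2}\,d(\tau+\nu)\le A_l,$$

using Cauchy–Schwarz for odd $l$. The odd derivatives of $F$ vanish at $0$, and $|F^{(2j)}(0)|=|t_j'-t_j|\le4^{-2J}A_{2j}$. So Lemma 7 applies with $L=2J$.

*Step 3: summing the step lengths.* We have $b_{2j-1}=b_{2j}=(\mu_{j-1}/(\rho\mu_j))^{1/2}$. Carleman's inequality, $\sum_j(z_1\cdots z_j)^{1/j}\le e\sum_jz_j$, gives

$$B:=\sum_{l\le2J}b_l\ge c\sum_{j\le J}\Big(\frac{\mu_0}{\mu_j}\Big)^{1/(2j)}\ge c\sum_{j\le J}\ell_j^{-1/2}\ge8c_0\sqrt{\mathcal E/N}$$

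for a suitable $c_0$. Also $b_l\le b_1\le\ell_1^{-1/2}$.

Take $r=\lfloor B/(2b_1)\rfloor$. Then $\sum_{l>r}b_l\ge B/2\ge4\Omega$ and $r\ge4c_0\sqrt G-1$. Lemma 7 now gives (7).

### A.4 Completing the proof

By (5) and (6),

$$|F(\omega)|\le|F(0)|+\tfrac12\omega^2(t_1+t_1')\le C/\sqrt N+Cw\ell_1\omega^2.$$

Combining this with (7) and using $\min(x,y)\le\sqrt{xy}$, we obtain

$$|F(\omega)|\le C/\sqrt N+Cw\,e^{-c\sqrt G}\sqrt{\ell_1}\,\omega\qquad(0\le\omega\le\Omega).$$

Let $\kappa$ be as in Lemma 8. Since $\mathcal E\le M^2N^2$, we have $\int|\kappa|\le C\log N$. Also $\int|\kappa(\omega)|\,\omega\,d\omega\le C\Omega$ and $\Omega\sqrt{\ell_1}=c_0\sqrt G$. Hence

$$\Big|\int_0^\Omega\kappa F\,d\omega\Big|\le\frac{C\log N}{\sqrt N}+\frac{Cw}G\le\frac{C\log N}{\sqrt N}+C\min\{1,(k/\mathcal E)^a\}.$$

The remainder in Lemma 8 is nonnegative, so its integral against $-\nu$ can be dropped. By (2), its integral against $\tau$ is at most

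$$C\sum_i\pi_i\log\big(1+(\mathcal E\pi_i)^{-2}\big)\le C\int_0^\infty\frac{\min\{1,(ky/\mathcal E)^a\}}{y(1+y^2)}\,dy\le C\log\big(1+(k/\mathcal E)^a\big).$$

Adding the last two displays bounds $\int s\,d(\tau-\nu)$ as required. ∎

## Appendix B. Proof of Theorem 3

We construct a signed measure that annihilates polynomials, respects the head condition, and detects the logarithm. Its positive and negative parts define two priors.

### B.1 A signed measure

Let $\bar D_j=\max(D_j,N/\log N)$. Let $p$ now be the first $j\le M$ with $D_j\ge N^{1+1/j}/j$, or $p=M$ if there is none. We have $\bar D_j=\hat D_j$ for $j<p$. This also holds for $j=1$, because $D_1\le N^2$. Therefore

$$\sum_{j\le p}\sqrt{\bar D_j}\le2\sqrt{\mathcal E},\qquad\bar D_p\ge\frac{N^{1+1/p}}{15p}.\tag{9}$$

When $p=M$, the second inequality follows from $N^{1/M}\le e^2$ and $\log N\le2M$.

For $j\le p$, put

$$\xi_j=\frac1{200\bar D_j},\qquad X=\xi_p,\qquad B_j=\big\lceil\sqrt{X/\xi_j}\,\big\rceil,\qquad B=\big\lceil4\sqrt{200X\mathcal E}\,\big\rceil.$$

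By (9), $p\le\sum_jB_j\le B$. Since $200X\mathcal E\ge1$, we have $B\asymp\sqrt{X\mathcal E}$.

Let

$$\varphi_b(\theta)=\frac{\sin((2b+1)\theta/2)}{(2b+1)\sin(\theta/2)}$$

be the Dirichlet kernel of degree $b$, normalized so that $\varphi_b(0)=1$. On $[-\pi,\pi]$ define

$$V=(14B+1)\,\varphi_{7B}\,\varphi_B^3\prod_{j\le p}\varphi_{B_j}^2,\qquad y(\theta)=X\sin^2(\theta/2).$$

Let $x_0=\epsilon_0/\max(k,\mathcal E)$, where $\epsilon_0\le1/200$ is a small absolute constant. Then $x_0\le\xi_1$. Define a signed measure $\zeta$ on $[x_0,2X]$ by

$$\int f\,d\zeta=f(x_0)-\frac1{2\pi}\int_{-\pi}^{\pi}f(x_0+y(\theta))\,V(\theta)\,d\theta.$$

**Lemma 9.** *The measure $\zeta$ annihilates polynomials of degree at most $2p$. Moreover,*

$$\int d|\zeta|\le C,\qquad\int x\,d|\zeta|\le\frac C{\mathcal E},\qquad\int x^j\,d|\zeta|\le\frac C{(100D_j)^j}\quad(j\ge1),$$

$$\int\log(1/x)\,d\zeta\ge\Lambda:=1+\log_+(k/\mathcal E).$$

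*Proof.* The kernel $(14B+1)\varphi_{7B}$ reproduces the value at $0$ of every trigonometric polynomial of degree at most $7B$. The remaining factors of $V$ have total degree at most $5B$ and equal $1$ at $0$. Since $y$ has degree one, $\zeta$ annihilates polynomials of degree at most $2B$, and $B\ge p$.

We have $\varphi_{B_j}^2\le\min(1,\xi_j/y)$. Hence

$$|V|\le v\prod_{j\le p}\min(1,\xi_j/y),\qquad v(\theta)=CB\min\{1,(B|\theta|)^{-4}\}.$$

Since $\mathcal Ey\asymp(B\theta)^2$, the integrals of $v$, $v\,\mathcal Ey$ and $v\,|\log(\mathcal Ey)|$ are bounded by an absolute constant. This gives the first two estimates.

For $x=x_0+y$, we have $x\min(1,\xi_i/y)\le2\xi_i$ and $x\le2\xi_p$. So $\int x^j\,d|\zeta|\le C\prod_{i\le j}2\xi_{\min(i,p)}$, and each factor is at most $1/(100D_j)$. This gives the third estimate.

Finally, since $V$ has mean one,

$$\int\log\frac1x\,d\zeta=\log\frac1{\mathcal Ex_0}+\frac1{2\pi}\int\log(\mathcal Ex_0+\mathcal Ey)\,V\,d\theta\ge\log\frac1{\mathcal Ex_0}-C.$$

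Here we used $|\log(\mathcal Ex_0+\mathcal Ey)|\le|\log(\mathcal Ey)|+\log2$, so $C$ does not depend on $\epsilon_0$. Choosing $\epsilon_0$ small gives the last estimate. ∎

### B.2 Two priors

Write $\zeta=\zeta^+-\zeta^-$. The two parts have equal mass. Let $w=c_1(kx_0)^a$, where $c_1$ is a small constant depending on $d$. Then

$$w\Lambda\asymp\log\big(1+(k/\mathcal E)^a\big).\tag{10}$$

Let $k'=\lceil k/2\rceil$, so that $2D_1\le k'\le3k/4$. Under the prior $\pm$, take $k'$ weights equal to $1/k'$, together with the points $x_i$ of a Poisson process with intensity $w\,\zeta^\pm(dx)/x$. Put $W=\sum_ix_i$, and divide all weights by $1+W$ to obtain $\pi$.

*Membership in the class.* We have $\mathbb EW\le Cw$. For small $c_1$, Markov's inequality gives $W\le(1-(3/4)^a)(kx_0)^a$ with probability at least $0.99$. On this event,

$$\sum_i\pi_i^d\le k'^{\,a}+Wx_0^{-a}\le k^a,$$

and there are at most $k+1/x_0$ symbols.

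Next, $\sum_i\pi_i^{j+1}\le\frac12D_j^{-j}+\sum_ix_i^{j+1}$. By Lemma 9 and Markov's inequality, the last sum exceeds $\frac12D_j^{-j}$ with probability at most $Cw100^{-j}$. Summing over $j$, we find that $\pi\in\mathcal P^\circ$ with probability at least $0.98$.

*Separation of the entropies.* Put $\Phi=\sum_ix_i\log(1/(k'x_i))$. Then

$$H(\pi)=\log k'+\frac\Phi{1+W}+\log(1+W).$$

Let $h^\pm$ be this expression with $\Phi$ and $W$ replaced by their means under the prior $\pm$. The mean of $W$ is the same under both priors and is at most $1$. By Lemma 9, $h^+-h^-\ge w\Lambda/2$.

On the support of $\zeta$ we have $|\log(k'x)|\le C\Lambda\log\mathcal E$. So Lemma 9 also gives

$$\operatorname{var}W\le\frac{Cw}{\mathcal E},\qquad\operatorname{var}\Phi\le\frac{Cw\Lambda^2\log^2\mathcal E}{\mathcal E},\qquad|\mathbb E\Phi|\le C\Lambda\log\mathcal E.$$

Since $\mathcal E\ge N$ for large $N$, Chebyshev's inequality gives, with probability at least $0.99$,

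$$|H(\pi)-h^\pm|\le C\sqrt w\,\Lambda\,\frac{\log N}{\sqrt N}.$$

This is at most $w\Lambda/8$ unless $w\le C\log^2N/N$. In that exceptional case, $N\ge N_0$ forces $k<\mathcal E$, because $w$ is a constant when $k\ge\mathcal E$. Then $\Lambda=1$, and the theorem is trivial by (10). We therefore assume the bound $w\Lambda/8$.

### B.3 Indistinguishability

Give each weight $x$, before normalization, an independent $\mathrm{Poisson}(2Nx)$ count. The $k'$ fixed weights contribute multiplicities with the same law under both priors. The added points contribute independent Poisson multiplicities, with means

$$\beta_l^\pm=2Nw\int\frac{e^{-z}z^{l-1}}{l!}\,\zeta^\pm(dx),\qquad z=2Nx,\quad l\ge1.$$

For $l\le2p$, subtract from the integrand its Taylor polynomial of degree $2p-1$, which $\zeta$ annihilates. The remainder is at most $z^{2p}/(l!\,(2p+1-l)!)$ in absolute value. The integrands with $l>2p$ sum to at most $z^{2p}/(2p+1)!$. Together these bounds sum to at most

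$$\frac{2(2z)^{2p}}{(2p)!}\le2\Big(\frac{ez}p\Big)^{2p}.$$

By (9), $z\le4NX\le0.3\,pN^{-1/p}$, so this is at most $2N^{-2}$. The total variation distance between the two laws of the multiplicities is therefore at most

$$\sum_l|\beta_l^+-\beta_l^-|\le C/N.\tag{11}$$

Suppose that an estimator has error less than $w\Lambda/8$ with probability at least $3/4$ throughout $\mathcal P^\circ$. Before applying it, shuffle the sample and give the observed symbols distinct random labels from $\{1,\dots,\lceil k+1/x_0\rceil\}$. (Output $0$ if there are too many symbols.) The result is a randomized function of the multiplicities. The class is closed under relabeling, so the guarantee still holds for its members with at most $k+1/x_0$ symbols.

For $N\ge N_0$, the Poisson sample contains at least $N$ observations with probability at least $0.99$. A random subsample of size $N$ is then an i.i.d. sample from $\pi$. Comparing the estimate with $(h^++h^-)/2$ identifies the prior with error probability at most $0.3$ under each. This contradicts (11). Hence $\mathcal R_N\ge w\Lambda/8$, and (10) completes the proof. ∎

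## Appendix C. Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** Under $\mathrm{PY}(d,\alpha)$ we have $\tilde\pi\sim\mathrm{Beta}(a,\alpha+d)$. Writing $(x)_j$ for the rising factorial,

$$\mathbb E\sum_i\pi_i^{j+1}=\frac{(a)_j}{(\alpha+1)_j}\le(j/\alpha)^j.$$

So (1) fails with probability at most $\sum_j100^{-j}=1/99$.

For the tail we use Proposition 21 of Pitman and Yor (1997). Let $T\sim\mathrm{Gamma}(\alpha/d,1)$. Given $T$, let $y_i$ be the points of a Poisson process with intensity $Td\,y^{-1-d}e^{-y}/\Gamma(a)$. Then $Y=\sum_iy_i$ is $\mathrm{Gamma}(\alpha,1)$, and the ranked values $y_i/Y$ have the law of the ranked $\mathrm{PY}(d,\alpha)$ weights.

With probability tending to one, $Td\le2\alpha$ and $\alpha/2\le Y\le2\alpha$. Given $T$ with $Td\le2\alpha$, the sum of the points not exceeding $y$ has mean at most $4\alpha y^a$ and variance at most $4\alpha y^{1+a}$. It exceeds $5\alpha y^a$ with probability at most $4y^d/\alpha$.

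A union bound over $y=1,\frac12,\frac14,\dots$ shows that, with probability $1-O(1/\alpha)$, this sum is at most $10\alpha y^a$ for all $y\le1$. Then $\sum_{\pi_i\le x}\pi_i\le20(2\alpha x)^a=(kx)^a$ for $x\le1/(2\alpha)$. For larger $x$, condition (2) is trivial. ∎

**Proof of Corollary 4.** Let $N=\lceil k^{1-\eta}\rceil$ with $k$ large. For $j<1/\eta-1$ we have $\hat D_j=k\delta_j$. For all $j\le1/\eta$ we have $\hat D_j\le k\delta_j$. The terms with $j>1/\eta$ contribute at most $MN^{(1+\eta)/2}=o(\sqrt k)$ to $\sqrt{\mathcal E}$.

The indices $j<1/\eta-1$ make up at least a third of those with $j\le1/\eta$. So $\sqrt{\mathcal E/k}\asymp\sum_{j\le1/\eta}\sqrt{\delta_j}$. Theorems 2 and 3 give (a), and (b) follows.

For (c), note that

$$\tfrac14N\log N\le\mathcal E\le2N\log N+2k\Big(\sum_j\sqrt{\delta_j}\Big)^2.$$

Take $N$ equal to a large or a small constant times $k/(\epsilon^{1/a}\log k)$. For small $\epsilon$, the term $N\log N$ dominates in both cases. Theorem 2 gives $\mathcal R_N<\epsilon$ in the first case, and Theorem 3 gives $\mathcal R_N>\epsilon$ in the second. Since $\mathcal R_N$ is nonincreasing in $N$, the claim follows. ∎

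**Proof of Corollary 5.** Write $D_j=D_1/j$. Then

$$\sqrt{\mathcal E}\asymp\sqrt{N\log N}+\sum_{j\le M}\sqrt{\min(D_1,N^{1+1/j})/j}.$$

If $N\ge D_1$, this has order $\sqrt{N\log N}$.

Otherwise put $r=\log N/\log(eD_1/N)$, so that $1\le r\le\log N$. For $j\le r$, the minimum equals $D_1$. The terms with $j\le2r$ therefore sum to order $\sqrt{D_1r}$. For $j>2r$, the minimum is at most $\sqrt{eD_1N}$. These terms, together with $\sqrt{N\log N}$, contribute at most $C(D_1N)^{1/4}\sqrt{\log N}\le C\sqrt{D_1r}$.

In both cases $\mathcal E\asymp(\alpha+N)\log N/\log(e+\alpha/N)$ and $k/\mathcal E\le C$. Now apply Theorems 2 and 3. ∎

## Appendix D. Proof of Theorem 6

Here $a=1-d\in(0,1]$ and $\alpha>0$ are the hyperparameters of PYM, and constants may depend on $s_1,s_2,s_3$. Put $\varepsilon=N/k$, so that $\varepsilon\to0$ and $N\varepsilon^2\to\infty$.

**The data.** Let $K_j=\#\{i:n_i\ge j\}$, $K=K_1$ and $T=\sum_i(n_i-2)_+$, so that $N-K=K_2+T$. Put $U_j=\sum_i\binom{n_i}j$. Then

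$$\mathbb EU_j\sim s_{j-1}N\varepsilon^{j-1}/j!\quad(j=2,3,4),\qquad K_j\le U_j\le K_j+(j+1)U_{j+1},\qquad K_3\le T\le U_3.$$

Multinomial counts are negatively associated, so $\operatorname{var}K_j\le\mathbb EK_j$. Hence, in probability,

$$K\sim N,\qquad\sum_in_i^2\sim N,\qquad K_2\sim\frac{s_1N\varepsilon}2,\qquad T\sim K_3\sim\frac{s_2N\varepsilon^2}6.$$

By passing to subsequences, we may treat these relations as deterministic.

**The evidence.** Archer et al. (2014) give the evidence and the conditional mean as

$$\frac{\prod_{l=1}^{K-1}(\alpha+ld)\prod_i(a)_{n_i-1}}{\prod_{l=1}^{N-1}(\alpha+l)},$$

$$H_{a,\alpha}=\psi(\alpha+N+1)-\frac{\alpha+Kd}{\alpha+N}\psi(a)-\frac{\sum_i(n_i-d)\psi(n_i-d+1)}{\alpha+N},$$

where $i$ runs over the observed symbols. Put

$$S=\sum_{l<K}\frac l{\alpha+l},\qquad u=\frac k\alpha,\qquad z=\frac N\alpha=u\varepsilon,\qquad y=\frac{aS}{K_2}.$$

Up to an additive constant, the log evidence is $K_2(\log y-y+1)+f+g$, where

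$$f=T\log u-K_2\log\frac{\alpha S}{\binom K2}-\sum_{l=K}^{N-1}\log\Big(1+\frac l\alpha\Big),$$

$$g=\sum_{l<K}\Big[\log\Big(1-\frac{al}{\alpha+l}\Big)+\frac{al}{\alpha+l}\Big]+\sum_i\sum_{r=1}^{n_i-2}\log\Big(1+\frac ar\Big).$$

We have $g\le T$. Jensen's inequality, with weights proportional to $l$, gives $\alpha S/\binom K2\ge1/(1+2z/3)$. Since $K\ge5N/6$ eventually, the last sum in $f$ is at least $(K_2+T)\log(1+5z/6)$. Therefore, for all $a$ and $\alpha$,

$$f+g\le T+T\log\min(u,2/\varepsilon)-cK_2\min(z,1).\tag{12}$$

For $(u,y)$ in a compact subset of $(0,\infty)^2$, we have $S\sim N\varepsilon u/2$ and $a\sim s_1y/u$. Taylor expansion then gives, uniformly,

$$f+g=\frac{N\varepsilon^2}6\Big[s_2\log(u+s_1y)-s_1u-s_1^2y^2+o(1)\Big],\tag{13}$$

$$H_{a,\alpha}=\log k-\log u-\psi(s_1y/u)+o(1).\tag{14}$$

**The prior.** Put $A=\psi(\alpha+1)-\psi(1)$ and $B=\psi(1)-\psi(a)$. The PYM prior is $q(\gamma)\,dh\,d\gamma$ with $h=A+B$ and $\gamma=B/h$. Equivalently, it is

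$$\frac{e^{-10(1+B/A)}}{A+B}\,dA\,dB.$$

In the coordinates $(u,y)$, its density has order $1/\log k$ on compact sets, within the region $a\le1$. For $\alpha\ge N$, the density is at most $C/(y^2\log k)$. This follows from $\alpha\psi'(\alpha+1)\le1$, $a\psi'(a)\le2/a$ and $1/a\le Cu/y$.

We also have $|H_{a,\alpha}-\log(\alpha+N)|\le C(1+B)$ everywhere, and $B\le C/a$.

**Localization.** Integrating over $3s_1\le u\le3s_1+1$ and $|y-1|\le K_2^{-1/2}$ shows that the normalizing constant of the posterior is at least $c\,e^{-CT}/(\sqrt{K_2}\log k)$. We now bound the posterior integral of the weight $1+|H_{a,\alpha}-\log k|$ away from the mode.

If $\alpha<N$, then (12) and $T\asymp\varepsilon K_2$ give $f+g\le-cK_2$. The prior integral of the weight over this region is $O(\log^2k)$. Since $K_2\gg T$ and $K_2\gg k^{1/3}$, the region contributes $o(1)$.

If $\alpha\ge N$, the weighted integrand is at most

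$$\frac{C(1+|\log u|+u/y)}{y^2\log k}\;e^{K_2(\log y-y+1)}\;e^{T(1+\log u-cu)}.$$

The gamma integrals in $y$ are $O(K_2^{-1/2})$. For fixed $\eta>0$, their parts with $|y-1|>\eta$ are exponentially small in $K_2$. Given any $C'$, the integrals in $u$ outside $[1/U,U]$ are at most $e^{-C'T}$ once $U$ is a large enough constant.

So there is a constant $U$ such that, for every $\eta>0$, the weighted posterior mass outside $\{1/U\le u\le U,\ |y-1|\le\eta\}$ tends to zero.

**The mode.** On this set, the constraint $a\le1$ reads $u\ge(s_1+o(1))y$. The bracket in (13) equals $\chi(u)-s_1^2+O(\eta)+o(1)$, where

$$\chi(u)=s_2\log(u+s_1)-s_1u.$$

The function $\chi$ is strictly concave, and its maximum on $[s_1,\infty)$ is at $u_*=s_1/a_*$.

Fix $\eta'>0$. Compare the set $|u-u_*|>\eta'$ with the interval $[u_*+2s_1\eta,\,u_*+3s_1\eta]$, which satisfies the constraint for all $|y-1|\le\eta$. If $\eta$ is small enough, the ratio of their posterior masses is exponentially small in $N\varepsilon^2$.

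The posterior therefore concentrates at $(u_*,1)$. Together with the weighted bound above, (14) and $H_2=\log(k/s_1)+o(1)$ give the stated limit.

**Pitman–Yor draws.** Now let $(d,\alpha)$ denote the true parameters, with $a=1-d$ and $k=\alpha$. The evidence formula gives

$$\mathbb E\Big(\sum_i\pi_i^{j+1}\Big)^2=\frac{(a)_{2j+1}+(\alpha+d)(a)_j^2}{(\alpha+1)_{2j+1}}.$$

With the mean from Appendix C, this shows that $\alpha^j\sum_i\pi_i^{j+1}\to(a)_j$ in probability. Applying the first part along subsequences, we get $a_*=a$ and $\hat H_{\rm PYM}=\log\alpha-\psi(a)+o_P(1)$.

By the prior moment formulas of Archer et al., $H(\pi)$ has mean $\psi(\alpha+1)-\psi(a)$ and variance $O(1/\alpha)$. Hence $\hat H_{\rm PYM}-H(\pi)\to0$ in probability. ∎
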